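# ON THE ERROR DISTRIBUTION AND SCALE IN LINEAR MODELS WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

We study the estimation of the error distribution function $F$, up to location, and of its interquartile range in a linear model with an intercept, $p$ parameters and $n$ independent, identically distributed errors. We assume that $F$ has Hölder smoothness $s\ge2$ and a density bounded below at the quartiles, but impose no moment or symmetry conditions. For every fixed design with $p(\log n)^2/n\to0$, we construct an estimator with uniform error of order $n^{-1/2}+\{p/(n\log n)\}^{s/2}$. This rate is minimax for a class of designs that includes typical Gaussian designs. If $p=o(n^{1-1/s}\log n)$, the estimator is asymptotically equivalent, up to location, to the empirical distribution function of the unobserved errors. For each sequence of designs whose leverages are all at least a fixed multiple of $p/n$, that growth condition is also necessary for any estimator to have this property uniformly in $F$, and the rate $n^{-1/2}$ is uniformly attainable if and only if $p=O(n^{1-1/s}\log n)$.

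*Key words and phrases.* Deconvolution, large $p$ asymptotics, minimax rates, residual empirical process, robust scale, stochastic equicontinuity.

## 1. Introduction

Consider the linear model

$$Y_j=\alpha+x_j'\beta+e_j,\qquad 1\le j\le n. \tag{1.1}$$

The vectors $(1,x_j')$ are the rows of a fixed $n\times p$ matrix $X$ of rank $p$, the parameter $\theta=(\alpha,\beta')'$ is unknown, and the $e_j$ are independent with unknown distribution function $F$. All of these may change with $n$. The intercept absorbs the location of $F$, so we compare distribution functions by

$$d(F_1,F_2)=\inf_{c\in\mathbb R}\sup_y|F_1(y+c)-F_2(y)|.$$

We measure scale by $\sigma(F)=F^{-1}(3/4)-F^{-1}(1/4)$, where $F^{-1}(q)=\inf\{y:F(y)\ge q\}$. If the errors were observed, we would use their empirical distribution function $F_n$. The question is how large $p$ can be before it becomes impossible to do as well from $Y_1,\dots,Y_n$.

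This question underlies robust scale estimation, goodness-of-fit testing and the residual bootstrap. For fixed $p$ the ordinary residuals suffice [Koul (1969) and Welsh (1986)]. Welsh (1989) developed a theory of $M$-estimation with increasing $p$ in which an $n^{1/2}$-consistent scale estimator is a basic requirement. He obtained such estimators from a stochastic equicontinuity theorem for discontinuous scores. This needs no moments, but it does need regularity of the design, two bounded derivatives of $F$ near the relevant quantiles, and $p^3(\log n)^2/n\to0$. Chen and Lockhart (2001) treated the residual empirical process under a similar growth condition.

Portnoy (1986) and Mammen (1996) showed that the empirical distribution of $M$-estimated residuals generally has a bias of order $p/n$, so that its classical limit requires $p^2/n\to0$. The same requirement, that fitted values be accurate to $o(n^{-1/4})$, is familiar in semiparametric regression [Müller, Schick and Wefelmeyer (2007)]. For Gaussian-type designs with $p$ proportional to $n$, El Karoui and Purdom (2018) proposed removing a normal component from leave-one-out residuals. For panel designs there are deconvolution estimators [Horowitz and Markatou (1996)] and bias corrections for regression quantiles [Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026)]. To our knowledge, it has not been determined whether the barrier at $p\asymp n^{1/2}$ is intrinsic to estimating $F$ or only reflects the use of ordinary residuals.

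We show that the true barrier depends on the smoothness $s\ge2$ of $F$. Suppose that the density is bounded below at the quartiles and that $p(\log n)^2/n\to0$. With no further condition on the design and no moment or symmetry conditions, $F$ and $\sigma(F)$ can be estimated at the rate

$$r_n=n^{-1/2}+\Big(\frac{p}{n\log n}\Big)^{s/2}. \tag{1.2}$$

Moreover, we can achieve $d(\hat F,F_n)=o_p(n^{-1/2})$ whenever

$$p=o(n^{1-1/s}\log n). \tag{1.3}$$

For a fixed normal, logistic, Cauchy or Student distribution, $p(\log n)^3/n\to0$ is enough.

The converse holds design by design, and not only for a least favourable design. Take any sequence of designs whose leverages are at least a fixed multiple of $p/n$, for example any sequence with equal leverages. Then (1.3) is necessary for equivalence with $F_n$ uniformly over the smoothness class, and the rate $n^{-1/2}$ is uniformly attainable, even for the single number $\sigma(F)$, only if

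$$p=O(n^{1-1/s}\log n). \tag{1.4}$$

Thus, with two bounded derivatives, the exact limit for $n^{1/2}$-consistent estimation of the interquartile range is $p\asymp n^{1/2}\log n$. If the off-diagonal elements of the hat matrix are also small, (1.2) is the minimax rate.

The estimator rests on a simple identity. Differences of observations have symmetric errors, so they yield independent robust slope estimators that are symmetrically distributed about $\beta$. The error in the average of an even number of such estimators has the same distribution as their alternating average, which is observable. We therefore have a copy of the noise that contaminates the residuals, and can remove that noise without approximating its distribution. For the lower bound, we use regression invariance to transfer a perturbation of one error to all the others, where it is almost annihilated.

Several ingredients are borrowed. Estimating a symmetric noise distribution from differences is standard in deconvolution with replicates [Horowitz and Markatou (1996) and Delaigle, Hall and Meister (2008); see also Neumann (1997)]. The row weights are due to Cohen et al. (2015). Huber regression without moments was studied through local strong convexity by d'Orsi, Novikov and Steurer (2021). Lei, Bickel and El Karoui (2018) treated fixed-design $M$-estimators as functions of Gaussian variables. Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999).

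The conditions are collected in Section 2. Section 3 contains the stochastic equicontinuity theorem, Section 4 the estimators, and Section 5 the lower bounds.

## 2. Conditions

Fix $s\ge2$ and $L\ge1$. Let $\mathcal F=\mathcal F(s,L)$ be the class of distribution functions $F$, with density $f$, that satisfy:

**(C.1)** With $l=\lceil s\rceil-1$, we have $|F^{(i)}|\le L$ for $1\le i\le l$, and $|F^{(l)}(x)-F^{(l)}(y)|\le L|x-y|^{s-l}$ for all $x,y$.

**(C.2)** $f(F^{-1}(q))\ge1/L$ for $q=1/4$ and $q=3/4$.

In particular, $f$ is bounded by $L$ and has Lipschitz constant at most $L$. Unlike that of Welsh (1989), our smoothness condition is global, because we estimate all of $F$. The tails may be arbitrarily heavy.

The upper bounds require only:

**(C.3)** $p(\log n)^2/n\to0$.

Let $V$ be the column space of $X$ and $H=(H_{ij})$ the orthogonal projection onto $V$. The lower bounds use one or both of:

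**(C.4)** There is a $c_0>0$ such that $\min_jH_{jj}\ge c_0p/n$.

**(C.5)** There is an $a_0>0$ such that $|H_{ij}|\le n^{-a_0}H_{jj}$ for all $i\ne j$.

Both hold with probability tending to one if $p\ge n^{1/2}$ and the $x_j$ are a sample from a nonsingular normal distribution. In that case $H-n^{-1}\mathbf 1\mathbf 1'$ is a uniformly distributed projection of rank $p-1$ in $\mathbf 1^\perp$. Apply chi-squared tail bounds to the projected lengths of the coordinate vectors and of their differences. Uniformly in $i\ne j$, both $H_{jj}-p/n$ and $H_{ij}$ are then $O_p((p\log n)^{1/2}/n)$.

Estimators may be randomised. Unless $F$ is said to be fixed, the symbols $O_p$ and $o_p$ are uniform over $\theta\in\mathbb R^p$ and $F\in\mathcal F$. Positive constants $c,C$ do not depend on $n$, $\theta$ or $F$, and assertions are made for all sufficiently large $n$. *With high probability* means with probability at least $1-C/n$.

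We first relate scale estimation to the distance $d$. By (C.1) and (C.2), $f\ge1/(2L)$ within $1/(2L^2)$ of each quartile. If $F_2$ is a distribution function and $\sup_y|F_1(y+c)-F_2(y)|<\varepsilon$, then

$$F_2^{-1}(q-\varepsilon)\le F_1^{-1}(q)-c\le F_2^{-1}(q+\varepsilon),$$

whether or not $F_1$ is monotone. Hence

$$|\sigma(\hat F)-\sigma(F)|\le4L\,d(\hat F,F)\quad\text{if }d(\hat F,F)<1/(4L^3). \tag{2.1}$$

The uniform sample quantiles of orders $q\pm\varepsilon$ are at expected distance at most $2\varepsilon+1/n$. The same inequalities therefore give

$$d(\hat F,F_n)=o_p(n^{-1/2})\quad\Longrightarrow\quad\sigma(\hat F)-\sigma(F_n)=o_p(n^{-1/2}). \tag{2.2}$$

Besides the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities, we use three known results. The matrices in them are symmetric and of order at most $p$.

**(T.1)** If $Z$ is a standard normal vector and $g$ is a real function with Lipschitz constant $B$, then $\operatorname{var}g(Z)\le B^2$ and $P\{|g(Z)-Eg(Z)|\ge t\}\le2\exp(-t^2/2B^2)$ [Boucheron, Lugosi and Massart (2013), Chapters 3 and 5].

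**(T.2)** Let $A_k$ be independent with $0\preceq A_k\preceq BI$ and $b_1I\preceq\sum EA_k\preceq b_2I$. For $0<t\le1$, we have $(1-t)b_1I\preceq\sum A_k\preceq(1+t)b_2I$ except with probability at most $2p\exp(-t^2b_1/3B)$ [Tropp (2012), Theorem 1.1].

**(T.3)** Let $A_{ij}$, $1\le i,j\le N$, be fixed, with $\sum A_{ij}=0$ and $\|A_{ij}\|\le B$. Put $v=N^{-1}\|\sum A_{ij}^2\|$. If $\pi$ is a uniform random permutation, then $P\{\|\sum_iA_{i\pi(i)}\|\ge t\}\le2p\exp\{-ct^2/(v+Bt)\}$ for an absolute constant $c$ [Mackey et al. (2014), Corollary 10.3].

## 3. Stochastic equicontinuity of the residual process

Throughout this section and the next, $F\in\mathcal F$ and $h$ is a tuning sequence with

$$h\ge2p/n,\qquad h(\log n)^2\to0. \tag{3.1}$$

Such a sequence exists under (C.3). We begin by reducing the leverages to $h$. The following lemma is from Cohen et al. (2015), and we include a short proof.

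**LEMMA 3.1.** *There are weights $w_j\in[0,1]$ such that $G=\{j:w_j=1\}$ has at least $n-p/h$ elements and*

$$w_j^2v_j^2\le h\sum_iw_i^2v_i^2\qquad\text{for all }v\in V\text{ and all }j.$$

*If $\max_jH_{jj}\le h$, all the weights may be taken to be one.*

**PROOF.** Let $X_j'$ be the $j$th row of $X$ and, for $\varepsilon>0$, put $A(w)=\varepsilon I+\sum w_i^2X_iX_i'$. Maximise $\sum w_j$ over the nonempty compact set of $w\in[0,1]^n$ on which every quantity $w_j^2X_j'A(w)^{-1}X_j$ is at most $h$. Raising $w_j$ cannot increase any of the other quantities, so the $j$th quantity equals $h$ whenever $w_j<1$. Their sum is at most $p$, so at most $p/h$ weights are less than one.

By the Cauchy–Schwarz inequality, $w_j^2(X_j'b)^2\le h\,b'A(w)b$ for all $b$. Now let $\varepsilon\to0$ along a subsequence on which the weights converge. The last assertion follows from $v_j^2\le H_{jj}|v|^2$. □

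Note that $|G|\ge n/2$. Centre the regressors at their mean $\bar x_G$ over $G$, so that the intercept becomes

$$\mu=\alpha+\bar x_G'\beta.$$

Responses with weight zero will not be used. We may therefore restrict $\beta$ to the span of the centred regressors with positive weight, and choose coordinates in which

$$\sum_{j\in G}x_j=0,\qquad\sum_jw_j^2x_jx_j'=I,\qquad|w_jx_j|^2\le h. \tag{3.2}$$

For a pair $k=(i,j)$, put $z_k=\min(w_i,w_j)(x_i-x_j)$, so that $|z_k|^2\le4h$. Let $m=2\lceil\log n\rceil$, and note that $mh\log n\to0$.

**LEMMA 3.2.** *There is a partition of $\{1,\dots,n\}$ into sets $S_1,S_2$, and there are collections $\mathcal P_{a1},\dots,\mathcal P_{am}$ of pairs from $S_a$, with no index in more than one pair, such that for $a=1,2$ and $1\le g\le m$,*

$$|G\cap S_a|\ge\frac n5,\qquad\Big|\sum_{j\in G\cap S_a}x_j\Big|^2\le nh,\qquad\frac1{20m}I\preceq\sum_{k\in\mathcal P_{ag}}z_kz_k'\preceq\frac2mI. \tag{3.3}$$

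**PROOF.** Divide the indices into sets $A$ and $B$ by tossing fair coins. Let $N=\max(|A|,|B|)$ and let $\tilde x$ be the mean of the $x_j$ over $B\cap G$. We have $E|\sum_{B\cap G}x_j|^2\le p/4$. By this and (T.2), with probability tending to one,

$$N\le0.51n,\quad|B\cap G|\ge0.24n,\quad n|\tilde x|^2\le h^{1/2},\quad\sum_Aw_i^2x_ix_i'\succeq0.49I.$$

Fix such a division. Enlarge the smaller set to size $N$ with dummy indices of weight zero, and match $A$ to $B$ uniformly at random. Let $W$ be the sum of $z_kz_k'$ over the matched pairs. By (3.2), we always have $W\preceq2I$. Also,

$$EW=\frac1N\sum_{k\in A\times B}z_kz_k'\succeq\frac{|B\cap G|}N\sum_{i\in A}w_i^2(x_i-\tilde x)(x_i-\tilde x)'\succeq0.22I.$$

Apply (T.3) to the matrices $z_kz_k'$ minus their average. These have norm at most $4h$, and $v\le4h\|EW\|\le8h$. Thus $W\succeq I/5$ with probability tending to one.

Fix such a matching and remove the dummies. Give each pair and each unmatched index an independent uniform label $(a,g)\in\{1,2\}\times\{1,\dots,m\}$. The labels define $S_a$ and $\mathcal P_{ag}$. The first requirement in (3.3) holds with probability tending to one. By (T.2), the third fails with probability at most $4mp\exp(-c/mh)\to0$. The two sums in the second requirement are negatives of each other and have second moment at most $p/2\le nh/4$. That requirement therefore holds with probability at least $3/4$. □

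These choices depend only on the design, and we now regard them as fixed. Let $\xi_k$ be independent standard normal variables, independent of the data. For each selected pair $k=(i,j)$, form

$$D_k=\min(w_i,w_j)(Y_i-Y_j)+\xi_k=z_k'\beta+\eta_k.$$

The $\eta_k$ are independent and symmetric. Let $\rho$ be the Huber function with $\rho'(x)=\max\{-2,\min(x,2)\}$. For each collection $\mathcal P$ in Lemma 3.2, let $\hat\beta_{\mathcal P}$ minimise $\sum_{k\in\mathcal P}\rho(D_k-z_k'b)$.

**LEMMA 3.3.** *There are a standard normal vector $Z$, which is a function of $(\eta_k)_{k\in\mathcal P}$, and an odd map $T_{\mathcal P}$ with Lipschitz constant at most $Cm^{1/2}$, such that*

$$P\{\hat\beta_{\mathcal P}-\beta\ne T_{\mathcal P}(Z)\}\le n^{-2}.$$

**PROOF.** By (C.1) and (C.2), $P(|e_i-e_j|\le1)\ge c$. Hence $\eta_k$ has a positive continuous density which is at least some $c_1>0$ on $[-3,3]$. Let $Z_k$ be the increasing transform of $\eta_k$ that is standard normal. The value of $\eta_k$ truncated to $[-3,3]$ is then $\tau_k(Z_k)$, where $\tau_k$ is odd and has Lipschitz constant at most $1/c_1$.

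Consider the convex function

$$\Lambda_\zeta(t)=\sum_{k\in\mathcal P}\Big\{\rho(\tau_k(\zeta_k)-z_k't)+\tfrac12(|z_k't|-1)_+^2\Big\}.$$

If $|\tau_k(\zeta_k)|\le1$, the $k$th term has second derivative at least one almost everywhere as a function of $z_k't$. So $\Lambda_\zeta$ is strongly convex with modulus $c_1/(20m)$ for $\zeta$ in the symmetric set

$$\mathcal G=\Big\{\zeta:\sum_k1\{|\tau_k(\zeta_k)|\le1\}z_kz_k'\succeq\frac{c_1}{20m}I\Big\}.$$

By (T.2), $P(Z\notin\mathcal G)\le2p\exp(-c/mh)$.

For $\zeta\in\mathcal G$, let $T(\zeta)$ be the minimiser of $\Lambda_\zeta$. The map $T$ is odd. For $\zeta,\tilde\zeta\in\mathcal G$, strong convexity and (3.3) give

$$\frac{c_1}{20m}|T(\zeta)-T(\tilde\zeta)|\le\big|\nabla\Lambda_\zeta(T(\tilde\zeta))-\nabla\Lambda_{\tilde\zeta}(T(\tilde\zeta))\big|\le\Big(\frac2m\Big)^{1/2}\frac{|\zeta-\tilde\zeta|}{c_1}.$$

By Kirszbraun's theorem, $T$ extends to the whole space with the same Lipschitz constant. Put $T_{\mathcal P}(\zeta)=\{T(\zeta)-T(-\zeta)\}/2$, which agrees with $T$ on $\mathcal G$. Since $ET_{\mathcal P}(Z)=0$, (T.1) yields

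$$P\Big\{\max_k|z_k'T_{\mathcal P}(Z)|\ge1\Big\}\le2n\exp(-c/mh).$$

Suppose that $Z\in\mathcal G$ and that this maximum is less than one. Near $T_{\mathcal P}(Z)$ the penalty in $\Lambda_Z$ vanishes. If $|\eta_k|>3$, then $\eta_k-z_k't$ and $\tau_k(Z_k)-z_k't$ lie in the same linear part of $\rho$. Thus $\Lambda_Z(t)$ differs locally by a constant from the convex function $\sum\rho(\eta_k-z_k't)$. The point $T_{\mathcal P}(Z)$ is a strict local minimiser of that function, and hence its unique minimiser. The two exceptional probabilities sum to at most $n^{-2}$ because $mh\log n\to0$. □

Fix $a\in\{1,2\}$, and put $J=G\cap S_a$ and $N=|J|$. Let $\hat\beta_1,\dots,\hat\beta_m$ be the estimators obtained from the *other* half $S_{3-a}$, and define

$$\bar\beta=\frac1m\sum_{g=1}^m\hat\beta_g,\qquad\beta^\circ=\frac1m\sum_{g=1}^m(-1)^g\hat\beta_g.$$

For $j\in J$, let $R$ be the empirical distribution function of the residuals $Y_j-x_j'\bar\beta$, let $F_J$ be that of the errors $e_j$, and let $Q^\circ$ be the empirical distribution of the $-x_j'\beta^\circ$. Both $R$ and $Q^\circ$ are observable.

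The next theorem takes the place of the usual asymptotic linearity result. The effect of estimating $\beta$ appears as a convolution, and the remainder is $o(n^{-1/2})$ as soon as $h(\log n)^3\to0$.

**THEOREM 3.1.** *Suppose that* (C.1), (C.2) *and* (3.1) *hold. Then, with high probability,*

$$\sup_y|R(y+\mu)-(F_J*Q^\circ)(y)|\le Cn^{-1/2}h^{1/4}(\log n)^{3/4}.$$

**PROOF.** We may take $\mu=0$. Since $m$ is even, Lemma 3.3 allows us to replace $\bar\beta-\beta$ and $\beta^\circ$ by

$$T=\frac1m\sum_gT_g(Z_g),\qquad T^\circ=\frac1m\sum_g(-1)^gT_g(Z_g),$$

where the $Z_g$ are independent standard normal vectors, independent of $(e_j)_{j\in J}$. Both $T$ and $T^\circ$ are $C$-Lipschitz functions of $(Z_1,\dots,Z_m)$. The maps $T_g$ are odd, so $T$ and $T^\circ$ are symmetric and *have the same distribution*.

Put $u_j=x_j'T$ and $u_j^\circ=x_j'T^\circ$, and let $Q$ be the empirical distribution of the $-u_j$. By (T.1), with high probability,

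$$\max_{j\in J}\max(|u_j|,|u_j^\circ|)\le\delta:=C(h\log n)^{1/2}. \tag{3.4}$$

Here $(\log n)/n\le\delta\le1$. With $U=F_J-F$, write

$$R-F_J*Q^\circ=(R-F*Q-U)+(U-U*Q^\circ)+(F*Q-F*Q^\circ). \tag{3.5}$$

It suffices to bound each term by $C(\delta\log n/n)^{1/2}$.

For the first term, condition on the $Z_g$ and assume (3.4). At each $y$, the term is the average of the independent variables $1\{e_j\le y+u_j\}-1\{e_j\le y\}$, centred at their means. Their variances are at most $L\delta$. Bernstein's inequality gives the required bound simultaneously at all quantiles of order $i/n$ of $F$ and of $F*Q$. On each interval determined by these points, $F$ and $F*Q$ increase by at most $1/n$. By Bernstein's inequality again, $F_J$ and $R$ increase on each interval by at most $C(\log n)/n$ with high probability. The bound therefore holds for all $y$.

For the second term, apply Bernstein's inequality to every interval whose endpoints are quantiles of $F$ of order $i/n$. Any interval lies between two such intervals whose probabilities differ by at most $2/n$. Thus, with high probability,

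$$|U(y+v)-U(y)|\le C\Big\{\Big(\frac{|v|\log n}n\Big)^{1/2}+\frac{\log n}n\Big\}\quad\text{for all }y,v. \tag{3.6}$$

Together with (3.4), this bounds the second term.

For the third term, let $[u]$ denote $u$ truncated to $[-\delta,\delta]$, let $\bar x_J$ be the mean of the $x_j$ over $J$, and put

$$A_y(t)=f(y)\bar x_J't+\frac1N\sum_{j\in J}\big\{F(y+[x_j't])-f(y)[x_j't]\big\}.$$

On the event (3.4), $(F*Q)(y)=A_y(T)$ and $(F*Q^\circ)(y)=A_y(T^\circ)$. The expression in braces has Lipschitz constant at most $L\delta$ as a function of $x_j't$. By (3.2) and (3.3), $A_y$ has Lipschitz constant at most

$$L|\bar x_J|+L\delta N^{-1/2}\le C\delta n^{-1/2}.$$

By symmetry and equality in distribution,

$$EA_y(T)=EA_y(T^\circ)=\frac1N\sum_{j\in J}EF(y+[u_j])=:\bar F(y),$$

and $\bar F$ is a continuous distribution function. By (T.1), with high probability both $A_y(T)$ and $A_y(T^\circ)$ are within $C\delta(\log n/n)^{1/2}$ of $\bar F(y)$ at all quantiles of $\bar F$ of order $i/n$. As $F*Q$ and $F*Q^\circ$ are distribution functions, they are within the same distance plus $1/n$ of $\bar F$ everywhere. This bounds the third term. □

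## 4. Estimators of the distribution function and of scale

Theorem 3.1 suggests deconvolving $R$ by $Q^\circ$. Fix an even, infinitely differentiable function $\Gamma:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $\omega\ge1$, put

$$D(t)=\int e^{ity}\,dQ^\circ(y),$$

$$K_\omega(y)=\frac1{2\pi}\int e^{-ity}\Gamma(t/\omega)\,dt,\qquad\hat K(y)=\frac1{2\pi}\int e^{-ity}\frac{\Gamma(t/\omega)}{D(t)}\,dt.$$

Both kernels are real and have integral one, and $Q^\circ*\hat K=K_\omega$. Define $\hat F_J=R*\hat K$, or $\hat F_J=R$ if $D$ has a zero in $[-\omega,\omega]$. Our estimator is

$$\hat F=\sum_{a=1}^2\frac{|G\cap S_a|}{|G|}\,\hat F_{G\cap S_a}.$$

We first bound the cost of deconvolution. This is the step that requires $m$ to be of order $\log n$.

**LEMMA 4.1.** *There is a constant $C_0\ge1$, depending only on $L$, such that if*

$$1\le\omega\le n^{1/3},\qquad C_0h\omega^2\le\tfrac18\log n, \tag{4.1}$$

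*then with high probability $D$ has no zero in $[-\omega,\omega]$ and $\int|\hat K|\le C\exp(3C_0h\omega^2)$.*

**PROOF.** As before, replace $\beta^\circ$ by $T^\circ$. For each $j$, $u_j^\circ$ is a sum of $m$ independent symmetric variables. By Lemma 3.3 and (T.1), their variances are at most $C_0h/m$ for a suitable $C_0$. For $|t|\le\omega$, each has characteristic function at least

$$1-C_0ht^2/(2m)\ge\exp(-C_0ht^2/m).$$

Hence $ED(t)\ge\exp(-C_0h\omega^2)\ge n^{-1/8}$.

As functions of $(Z_1,\dots,Z_m)$, the variables $\operatorname{Re}D(t)$ and $N^{-1}\sum|u_j^\circ|$ have Lipschitz constants at most $C\omega n^{-1/2}$ and $Cn^{-1/2}$. The second has mean at most $Ch^{1/2}$. Therefore, with high probability,

$$\sup_t|D'(t)|\le N^{-1}\sum|u_j^\circ|\le C\{h^{1/2}+(\log n/n)^{1/2}\},$$

and $\operatorname{Re}D(t)\ge ED(t)-Cn^{-1/6}(\log n)^{1/2}$ on a grid of mesh $1/n$ in $[-\omega,\omega]$. It follows that $|D|\ge\frac12\exp(-C_0h\omega^2)$ throughout that interval.

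The function $g(t)=\Gamma(t/\omega)/D(t)$ now satisfies

$$|g|+\omega|g'|\le C(1+\omega h^{1/2})\exp(2C_0h\omega^2)\le C\exp(3C_0h\omega^2).$$

The Cauchy–Schwarz inequality and Plancherel's identity give

$$\Big(\int|\hat K|\Big)^2\le\frac\pi\omega\int(1+\omega^2y^2)\hat K(y)^2\,dy=\frac1{2\omega}\int_{-\omega}^\omega(|g|^2+\omega^2|g'|^2)\,dt,$$

and the lemma follows. □

Let $F_G$ be the empirical distribution function of $(e_j)_{j\in G}$.

**THEOREM 4.1.** *Suppose that* (C.1), (C.2), (3.1) *and* (4.1) *hold. Then, with high probability,*

$$\sup_y|\hat F(y+\mu)-F_G(y)|\le\|F*K_\omega-F\|_\infty+\frac{C(\log n)^{3/4}}{n^{1/2}}\big\{h^{1/4}e^{3C_0h\omega^2}+\omega^{-1/2}\big\}. \tag{4.2}$$

**PROOF.** For each of the two sets $J$, the identity $Q^\circ*\hat K=K_\omega$ gives

$$\hat F_J(\cdot+\mu)-F_J=\{R(\cdot+\mu)-F_J*Q^\circ\}*\hat K+(U*K_\omega-U)+(F*K_\omega-F).$$

Theorem 3.1 and Lemma 4.1 bound the first term. Since $K_\omega(y)=\omega K_1(\omega y)$ and $K_1$ decreases rapidly, (3.6) bounds the second by $C\{\log n/(n\omega)\}^{1/2}+C(\log n)/n$. Averaging over the two sets gives (4.2). □

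We can now prove the main positive result.

**THEOREM 4.2.** *Let $s\ge2$ and $L\ge1$, and consider any sequence of designs. The sequences $h$ and $\omega$ can be chosen, depending only on $s$, $L$ and the design, to achieve each of the following uniformly over $\theta$ and $F\in\mathcal F(s,L)$.*

(a) *Under* (C.3),

$$\sup_y|\hat F(y+\mu)-F(y)|=O_p(r_n),\qquad\sigma(\hat F)-\sigma(F)=O_p(r_n).$$

(b) *If $p=o(n^{1-1/s}\log n)$, then*

$$\sup_y|\hat F(y+\mu)-F_n(y)|=o_p(n^{-1/2}),\qquad\sigma(\hat F)-\sigma(F_n)=o_p(n^{-1/2}). \tag{4.3}$$

(c) *If $\max_jH_{jj}=o(n^{-1/s}\log n)$, then* (4.3) *holds with $\mu=\alpha+\bar x'\beta$, where $\bar x$ is the mean of all the original regressors.*

**PROOF.** All moments of $K_1$ of positive order vanish, so Taylor's theorem and (C.1) give $\|F*K_\omega-F\|_\infty\le C\omega^{-s}$. Take

$$\omega=\min\Big\{n^{1/3},\Big(\frac{\log n}{60sC_0h}\Big)^{1/2}\Big\}.$$

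Then (4.1) holds and $\omega^{-s}\le n^{-2/3}+C(h/\log n)^{s/2}$. The last term of (4.2) is at most

$$Cn^{-1/2}(\log n)^{3/4}\{h^{1/4}n^{1/(20s)}+n^{-1/6}\}.$$

If $h\le n^{-1/(2s)}$, this is $o(n^{-1/2})$. Otherwise it is of smaller order than $(h/\log n)^{s/2}$, which then exceeds $n^{-1/4}(\log n)^{-s/2}$. In either case, with high probability,

$$\sup_y|\hat F(y+\mu)-F_G(y)|\le C(h/\log n)^{s/2}+o(n^{-1/2}). \tag{4.4}$$

For (a), take $h=2p/n$ and use (4.4), the Dvoretzky–Kiefer–Wolfowitz inequality and (2.1).

For (b), choose $h$ with $p/n=o(h)$ and $h=o(n^{-1/s}\log n)$. The right side of (4.4) is then $o(n^{-1/2})$. Also $n-|G|\le p/h=o(n)$. Applying the Dvoretzky–Kiefer–Wolfowitz inequality to $G$ and to its complement, we obtain

$$\|F_n-F_G\|_\infty=O_p\big((n-|G|)^{1/2}/n\big)=o_p(n^{-1/2}).$$

The statement about scale follows from (2.2).

For (c), take $h=2\max_jH_{jj}$ and all the weights equal to one. □

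Suppose that (4.3) holds. For fixed $F$, the process $n^{1/2}\{\hat F(\cdot+\mu)-F\}$ then converges weakly to a Brownian bridge composed with $F$. For any $\psi$ of bounded variation, continuous or not, integration by parts gives

$$\sup_{t\in\mathbb R,\ v>0}\Big|\int\psi\Big(\frac{y-\mu-t}v\Big)d\hat F(y)-\frac1n\sum_{j=1}^n\psi\Big(\frac{e_j-t}v\Big)\Big|=o_p(n^{-1/2}).$$

Thus the location and scale estimating functions computed from $\hat F$ agree to first order with those computed from the errors themselves.

For many standard distributions, $p$ may be nearly as large as $n$.

**THEOREM 4.3.** *Let $F\in\mathcal F$ be fixed, with characteristic function of order $O(e^{-b|t|})$ for some $b>0$. For any sequence of designs with $p(\log n)^3/n\to0$, there is a choice of $h$ and $\omega$, depending only on $n$ and $p$, for which* (4.3) *holds.*

**PROOF.** Choose $h$ with $p/n=o(h)$ and $h(\log n)^3\to0$, and put $\omega=\min(n^{1/3},h^{-1/2})$. The last term of (4.2) is $o(n^{-1/2})$. Since $\omega/\log n\to\infty$, Fourier inversion gives

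$$\|F*K_\omega-F\|_\infty\le C\int_{\omega/2}^\infty t^{-1}e^{-bt}\,dt=o(n^{-1/2}).$$

The rest of the argument is as for Theorem 4.2(b). □

## 5. Lower bounds

We now construct two members of $\mathcal F$ that have different scales but nearly the same distribution of least squares residuals. In this section $L\ge L_0(s)$, a constant large enough for $\mathcal F$ to contain the perturbed normal distributions below. The perturbation needs many vanishing moments while keeping most of its mass at a few points.

**LEMMA 5.1.** *Let $k$ be an odd multiple of three. There are numbers $\nu_r$, $-k\le r\le k$, such that $\nu_0=1$,*

$$\sum_r\nu_rr^l=0\quad(0\le l<k),\qquad|\nu_r|\le C(1+|r|)^{-3}e^{-r^2/(2k)},$$

*where $C$ is an absolute constant.*

**PROOF.** As $k/3$ is odd, $P(r)=3r^{-1}\sin\{(k/3)\arcsin(r/k)\}$ is a polynomial of degree $k/3-1$. It satisfies $P(0)=1$ and $|P(r)|\le3/|r|$ on $[-k,k]$. Put

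$$\nu_r=(-1)^rP(r)^3\binom{2k}{k+r}\Big/\binom{2k}k.$$

The moments vanish because a difference of order $2k$ annihilates polynomials of degree less than $2k$. The ratio of binomial coefficients equals $\prod_{i=1}^{|r|}\{1-|r|/(k+i)\}$, which is at most $e^{-r^2/(2k)}$. □

Let $k$ be the least odd multiple of three exceeding $\log n$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $y_0=\Phi^{-1}(3/4)$. Fix an infinitely differentiable function $B$, supported in $[-1/2,1/2]$, with $B(0)=1$. For $\omega\ge(\log n)^{3/2}$ and $0\le\vartheta\le1$, define

$$F_\vartheta(y)=\Phi(y)+\vartheta\omega^{-s}\sum_r\nu_rB\big(\omega(y-y_0)-r\big).$$

Its derivative is $f_\vartheta=\varphi+\vartheta\chi$, where

$$\chi(y)=\sum_r\nu_rb(y-r/\omega),\qquad b(y)=\omega^{1-s}B'(\omega(y-y_0)).$$

The summands have nonoverlapping supports, contained in $[1/2,1]$. Hence, for each fixed $l\ge0$,

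$$\|\chi^{(l)}\|_\infty\le C_l\omega^{l+1-s},\qquad\int(\chi^{(l)})^2\le C_l\omega^{2l+1-2s}. \tag{5.1}$$

It follows that $f_\vartheta\to\varphi$ uniformly and $\varphi/2\le f_\vartheta\le1$. Also $F_\vartheta\in\mathcal F$, the Hölder condition following by interpolation between successive derivatives in (5.1). Since $F_1(y_0)=3/4+\omega^{-s}$ and the lower quartile is unchanged,

$$\sigma(F_0)-\sigma(F_1)\ge\omega^{-s}. \tag{5.2}$$

Put $\kappa=\min_jH_{jj}$, and let $\lambda>0$ satisfy $|H_{ij}|\le\lambda H_{jj}$ for all $i\ne j$. Let $P_\vartheta$ be the distribution of $(I-H)e$ when the errors have distribution $F_\vartheta$.

**LEMMA 5.2.** *For each integer $q\ge0$, there are constants $A$ and $C$, depending only on $q$ and $s$, with the following property. Suppose that $\omega\ge(\log n)^{3/2}$ and $\kappa\omega^2\ge A\log n$. If $q\ge1$, suppose also that $8k\lambda\le1$. Then*

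$$\|P_1-P_0\|_{\rm TV}^2\le C\big\{n\omega^{2-4s}\kappa^{-1}(k\lambda)^{2q}+n^{-1}\big\}.$$

*In particular, the case $q=0$ places no restriction on $\lambda$.*

**PROOF.** Fix $\vartheta$ and write $f=f_\vartheta$. Expectations and $L^2$ norms $\|\cdot\|$ refer to independent errors with density $f$. Let $\Psi:\mathbb R^n\to[0,1]$ be a measurable function of $(I-H)e$, so that it is invariant under translation by $V$. Then

$$\frac d{d\vartheta}E\Psi=\sum_j\sum_r\nu_r\int\Psi(e)\,b(e_j-r/\omega)\prod_{i\ne j}f(e_i)\,de.$$

The vector $v_j$ with coordinates $v_{ji}=H_{ij}/H_{jj}$ belongs to $V$. It satisfies $v_{jj}=1$ and $|v_j|^2=1/H_{jj}\le1/\kappa$. Translating the $(j,r)$ integral by $(r/\omega)v_j$, we obtain

$$\frac d{d\vartheta}E\Psi=E(\Psi W),\qquad W=\sum_j\frac{b(e_j)}{f(e_j)}W_j, \tag{5.3}$$

where

$$W_j=\sum_r\nu_r\prod_{i\ne j}\frac{f(e_i+rv_{ji}/\omega)}{f(e_i)}.$$

It is therefore enough to bound $\|W\|^2$ uniformly in $\vartheta$.

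For a square integrable function $\xi$ of the errors, with orthogonal Hoeffding decomposition $\xi=\sum_S\xi_S$ over subsets $S$ of $\{1,\dots,n\}$, put

$$\|\xi\|_*^2=\sum_S2^{|S|}\|\xi_S\|^2.$$

The variable $b(e_j)/f(e_j)$ has mean zero and second moment at most $C\omega^{1-2s}$, and $W_j$ does not involve $e_j$. The component of $W$ indexed by $S$ is thus $\sum_{j\in S}\{b(e_j)/f(e_j)\}(W_j)_{S\setminus\{j\}}$. The Cauchy–Schwarz inequality and $|S|\le2^{|S|-1}$ give

$$\|W\|^2\le C\omega^{1-2s}\sum_j\|W_j\|_*^2. \tag{5.4}$$

We next split each likelihood ratio into an analytic part and a remainder. For complex $a$, put

$$\ell_a(y)=\frac1{f(y)}\Big\{\varphi(y+a)-\varphi(y)+\vartheta\sum_{l=1}^q\frac{a^l}{l!}\chi^{(l)}(y)\Big\}.$$

For real $a$, put $\ell_a^\dagger(y)=f(y+a)/f(y)-1-\ell_a(y)$. Both functions have mean zero, and $a\mapsto\ell_a$ is entire as a map into $L^2(f)$.

We use only arguments $a=zv_{ji}$ with $i\ne j$ and $|z|\le8k/\omega$. When $q\ge1$, these satisfy $\omega|a|\le1$. The identity

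$$\int\frac{|\varphi(y+a)-\varphi(y)|^2}{\varphi(y)}\,dy=e^{|a|^2}-1,$$

together with $f\ge\varphi/2$ and (5.1), gives

$$\|\ell_a\|^2\le C(e^{|a|^2}-1). \tag{5.5}$$

For real $a$, the function $f\ell_a^\dagger$ is $\vartheta$ times a Taylor remainder of $\chi$. Its Lebesgue $L^2$ norm is at most $|a|^{q+1}\{\int(\chi^{(q+1)})^2\}^{1/2}$. It is supported in $|y|\le1+|a|$, where $1/f\le Ce^{a^2}$. Hence, for real $z$ with $|z|\le k/\omega$,

$$\|\ell_a^\dagger\|^2\le C\gamma^2a^2e^{a^2}\le C\gamma^2(e^{2a^2}-1),\qquad\gamma^2:=\omega^{3-2s}(k\lambda)^{2q}\le1. \tag{5.6}$$

Fix $j$ and define

$$\Xi(z,\zeta)=\prod_{i\ne j}\big\{1+\ell_{zv_{ji}}(e_i)+\zeta\ell^\dagger_{zv_{ji}}(e_i)\big\},$$

so that $W_j=\sum_r\nu_r\Xi(r/\omega,1)$. For centred functions $g_i(e_i)$,

$$\Big\|\prod(1+g_i)-1\Big\|_*^2=\prod(1+2\|g_i\|^2)-1.$$

Also $1+C(e^x-1)\le e^{Cx}$ for $C\ge1$ and $x\ge0$. So (5.5) and (5.6) imply

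$$\|\Xi(z,\zeta)-1\|_*^2\le\exp(C|z|^2/\kappa)-1. \tag{5.7}$$

This holds for $\zeta=0$ and complex $z$ with $|z|\le8k/\omega$. It also holds for complex $\zeta$ with $|\zeta|\le1/\gamma$ and real $z$ with $|z|\le k/\omega$. The constant does not depend on $A$.

In the first case, $\|\Xi(z,0)\|_*\le2^k$ on the circle $|z|=8k/\omega$, provided that $A$ is large. By Cauchy's inequality, the terms of degree at least $k$ in the power series of $\Xi(z,0)$ have total norm at most $2\cdot4^{-k}\le2/n$ when $|z|\le k/\omega$. The weights $\nu_r$ annihilate all the other terms. Therefore

$$\Big\|\sum_r\nu_r\Xi(r/\omega,0)\Big\|_*\le C/n. \tag{5.8}$$

In the second case, Schwarz's lemma in the variable $\zeta$ gives

$$\|\Xi(z,1)-\Xi(z,0)\|_*\le2\gamma\{e^{Cz^2/\kappa}-1\}^{1/2}\le C\gamma|z|\kappa^{-1/2}e^{Cz^2/\kappa}.$$

For large $A$ and $z=r/\omega$, the last exponential is at most $e^{r^2/(2k)}$. Lemma 5.1 now yields

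$$\sum_r|\nu_r|\,\|\Xi(r/\omega,1)-\Xi(r/\omega,0)\|_*\le C\gamma(\kappa\omega^2)^{-1/2}. \tag{5.9}$$

By (5.8) and (5.9), $\|W_j\|_*^2\le C\{\gamma^2/(\kappa\omega^2)+n^{-2}\}$. Substitute this in (5.4), integrate (5.3) over $0\le\vartheta\le1$, and take the supremum over $\Psi$. □

The lemma gives lower bounds for all estimators, whether or not they are functions of the residuals. To see this, give $X\theta$ the prior distribution $N(0,\tau^2H)$. For fixed $n$, the total variation distance between the distributions of $Y=X\theta+e$ and $X\theta+(I-H)e$ tends to zero as $\tau\to\infty$. This follows by conditioning on $e$ and using bounded convergence.

Consequently, if $\|P_1-P_0\|_{\rm TV}\to0$, we can choose $\tau=\tau_n$ so that the marginal distributions $\bar P_0$ and $\bar P_1$ of $Y$ satisfy

$$\|\bar P_1-\bar P_0\|_{\rm TV}\to0. \tag{5.10}$$

By (5.2), every estimator $\hat\sigma$ then satisfies

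$$\sup_{\theta,\ F\in\mathcal F}P\{|\hat\sigma-\sigma(F)|\ge\omega^{-s}/2\}\ge\tfrac12-o(1), \tag{5.11}$$

where the $o(1)$ term does not depend on the estimator.

**THEOREM 5.1.** *Let $s\ge2$ and $L\ge L_0(s)$, and consider any sequence of designs satisfying* (C.4). *Let all stochastic orders be uniform over $\theta$ and $F\in\mathcal F(s,L)$.*

(a) *There is an estimator with $d(\hat F,F)=O_p(n^{-1/2})$ if and only if $p=O(n^{1-1/s}\log n)$. The same condition is necessary and sufficient for the existence of an estimator with $\hat\sigma-\sigma(F)=O_p(n^{-1/2})$.*

(b) *There is an estimator with $d(\hat F,F_n)=o_p(n^{-1/2})$ if and only if $p=o(n^{1-1/s}\log n)$. The same condition is necessary and sufficient for the existence of an estimator with $\hat\sigma-\sigma(F_n)=o_p(n^{-1/2})$.*

**PROOF.** Sufficiency follows from Theorem 4.2. By (2.1) and (2.2), it is enough to prove necessity for scale.

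For fixed $M>0$, put $\omega=(n^{1/2}/M)^{1/s}$, so that $\omega^{-s}=Mn^{-1/2}$. By (C.4),

$$\frac{\kappa\omega^2}{\log n}\ge c_0M^{-2/s}\frac p{n^{1-1/s}\log n}. \tag{5.12}$$

Along any subsequence on which the right side is at least $A$, Lemma 5.2 applies with $q=0$. Since $s\ge2$,

$$\frac{n\omega^{2-4s}}\kappa\le\frac{n\omega^{4-4s}}{A\log n}=\frac{M^{4-4/s}n^{2/s-1}}{A\log n}\to0.$$

Thus (5.10) and (5.11) hold along that subsequence.

If (1.4) fails, the right side of (5.12) tends to infinity along a subsequence for every $M$. Then (5.11) rules out the rate $n^{-1/2}$, which proves (a).

If (1.3) fails, the right side of (5.12) is at least $A$ along a subsequence for some small $M>0$. Suppose that $\hat\sigma-\sigma(F_n)=o_p(n^{-1/2})$. Express the sample quartiles through uniform order statistics and use the uniform convergence of $f_\vartheta$ to $\varphi$. This shows that $n^{1/2}\{\hat\sigma-\sigma(F_\vartheta)\}$ has the same nondegenerate limit $N(0,v)$ under $\bar P_\vartheta$ for $\vartheta=0$ and $\vartheta=1$. By (5.2), along the subsequence,

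$$\bar P_0\{\hat\sigma\le\sigma(F_0)\}\to\tfrac12,\qquad\liminf\bar P_1\{\hat\sigma\le\sigma(F_0)\}\ge\Phi(Mv^{-1/2})>\tfrac12.$$

This contradicts (5.10). □

Finally, we determine the rate above the threshold.

**THEOREM 5.2.** *Let $s\ge2$ and $L\ge L_0(s)$, and suppose that* (C.3)–(C.5) *hold. Then, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\sigma}\ \sup_{\theta,\ F\in\mathcal F}P\{|\hat\sigma-\sigma(F)|\ge cr_n\}\ge\tfrac13.$$

*The same is true for estimators of $F$ with loss $d(\hat F,F)$. Together with Theorem* 4.2(a), *this shows that $r_n$ is the minimax rate in both problems.*

**PROOF.** First take $\theta=0$, and compare normal errors with standard deviations $1$ and $1+cn^{-1/2}$. For small $c$, the distributions of $Y$ are within $1/3$ in total variation. This gives the lower bound of order $n^{-1/2}$.

Next choose an integer $q>1/a_0$, and put $\lambda=n^{-a_0}$ and $\omega=(A\log n/\kappa)^{1/2}$. As $\kappa\le p/n$, (C.3) ensures that $\omega\ge(\log n)^{3/2}$. The conditions of Lemma 5.2 hold, and

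$$n\omega^{2-4s}\kappa^{-1}(k\lambda)^{2q}\le n(k\lambda)^{2q}\to0.$$

Hence (5.11) applies. By (C.4), $\omega^{-s}\ge c\{p/(n\log n)\}^{s/2}$. Using the larger of the two bounds for each $n$ proves the assertion for scale. The assertion for $F$ follows from (2.1). □

The first part of this proof applies to every design, and $r_n\asymp n^{-1/2}$ when $p\le n^{1/2}$. By the discussion after (C.5), $r_n$ is therefore the minimax rate for typical Gaussian designs, and for the least favourable design, throughout the range (C.3). Under (C.4) alone, Theorem 5.1 locates the threshold but does not determine the rate above it. We make no claim for $s<2$.
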